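# The Sharp Projection Budget of Random-Projection Conditional Independence Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

The RP-CIT test of Jin, Chen, Li and Teng handles conditional independence (CI) between high-dimensional vectors by combining $k$ randomly projected scalar tests with a Bonferroni rule. Its Type I error guarantee covers one fixed distribution and fixed $k$, although its power bound improves only as $k$ grows. This paper determines how large $k$ can be. For a bandwidth $h\asymp n^{-\gamma}$ with $1/6<\gamma<1/2$, let
$$\Lambda_n=\min\{(nh^6)^{-1},\,(nh^8)^{-1/3}\}.$$
If $\log k=o(\Lambda_n)$, the unmodified test is asymptotically valid, uniformly over a smoothness class, over all dimensions, and over all Monte Carlo budgets. The threshold is sharp at each such bandwidth: when $C\Lambda_n\le\log k=o(n)$, the Type I error tends to one under a linear-Gaussian null. The proof rests on a relative tail expansion for the statistic with estimated Rosenblatt transforms. A uniform power bound accompanies the level guarantee.

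## 1 Introduction

This paper concerns the calibration of CI tests that aggregate many projections. From $n$ independent copies of $(X,Y,Z)\in\mathbb R^{d_x}\times\mathbb R^{d_y}\times\mathbb R$, one wishes to test
$$H_0: X\perp\!\!\!\perp Y\mid Z\qquad\text{against}\qquad H_1: X\not\perp\!\!\!\perp Y\mid Z .$$

RP-CIT [9] applies the scalar test CIT of Cai, Li and Zhang [5] to $k$ random projections and rejects when some $p$-value is at most $\alpha/k$. Theorem 2.2 of [9] gives asymptotic level $\alpha$ when the distribution, the dimensions and $k$ are all fixed. Uniform control and control for growing $k$ are left open there. The gap matters because the Type II bound in [9] is $(1-\pi)^k$, and the probability $\pi$ of a strongly informative projection can be exponentially small in the dimension.

A growing budget requires the null tail at probability $\alpha/k$ to be controlled in relative terms, which weak convergence cannot do. We show that estimating the conditional distribution functions has two effects on this tail. Smoothing bias can raise it. The rank-like nature of the estimates lowers it by an explicit factor. Accounting for both gives the following thresholds.

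| Bandwidth $h\asymp n^{-\gamma}$ | Critical order of $\log k$ |
|---|---|
| $\gamma<1/6$ | the test can fail at $k=1$ |
| $1/6<\gamma\le 1/5$ | $n^{6\gamma-1}$ |
| $1/5\le\gamma<1/2$ | $n^{(8\gamma-1)/3}$ |

At the bandwidth order $n^{-1/5}$ used in [9], the threshold is $n^{1/5}$. Undersmoothing moves its exponent arbitrarily close to one.

The paper makes three contributions.

- We prove uniform, dimension-free Type I control for $\log k=o(\Lambda_n)$, and a matching failure result (Theorems 2.2 and 2.3).
- We derive a relative tail expansion for the estimated CIT statistic (Theorem 2.5) and a uniform power bound (Theorem 2.6).
- We show that every budget with $\log k=o(n)$ is valid when all directions are equally smooth and $\gamma>1/4$ (Theorem 3.1).

## 2 RP-CIT with a Growing Number of Projections

Section 2.1 fixes notation, Section 2.2 recalls the test, and Section 2.3 states the guarantees. All proofs are in Appendix C.

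### 2.1 Notation

A projection pair is $\omega=(r_x,r_y)\in\mathbb S^{d_x-1}\times\mathbb S^{d_y-1}$, and $\Omega$ is a uniformly distributed pair independent of the data. Given $\omega$, put $X'=\langle r_x,X\rangle$, $Y'=\langle r_y,Y\rangle$, and
$$\zeta=(U,V,W)=\big(F_{X'|Z}(X'\mid Z),\,F_{Y'|Z}(Y'\mid Z),\,F_Z(Z)\big).$$
Under $H_0$ and the continuity assumed below, $\zeta$ is uniform on $[0,1]^3$. Throughout, $\alpha\in(0,1)$ is fixed, and $h\asymp n^{-\gamma}$ is deterministic with $0<\gamma<1/2$. We write $a_n\ll b_n$ for $a_n=o(b_n)$.

### 2.2 Algorithm

**Base test.** Let $K_h=K(\cdot/h)/h$ and $w_{ij}=K_h(Z_i-Z_j)/\sum_lK_h(Z_i-Z_l)$. CIT estimates $\zeta_i$ by $\hat\zeta_i=(\hat U_i,\hat V_i,\hat W_i)$, where
$$\hat U_i=\sum_jw_{ij}\mathbf 1\{X_j'\le X_i'\},\quad \hat V_i=\sum_jw_{ij}\mathbf 1\{Y_j'\le Y_i'\},\quad \hat W_i=\frac1n\sum_j\mathbf 1\{Z_j\le Z_i\}.$$
Let $\kappa(u,u')$ be $e^{-|u-u'|}$ centered in each argument under $\mathrm{Unif}(0,1)$. Let $\mathsf k(\zeta,\zeta')$ be the multiple of $\kappa(u,u')\kappa(v,v')e^{-|w-w'|}$ whose largest eigenvalue on $L^2[0,1]^3$ is one. The statistic and its oracle version are
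$$\hat T=\frac1n\sum_{i,j}\mathsf k(\hat\zeta_i,\hat\zeta_j),\qquad T=\frac1n\sum_{i,j}\mathsf k(\zeta_i,\zeta_j).$$
The population index is $\rho(\omega)=\mathbb E\,\mathsf k(\zeta_1,\zeta_2)$. This normalization differs from [5, 9] by a constant and does not affect $p$-values.

**Aggregation.** Simulate $B$ independent copies $T_1^*,\dots,T_B^*$ of $T$ from uniform triples, and set
$$p(\omega)=\frac{1+\#\{b:T_b^*\ge\hat T(\omega)\}}{B+1}.$$
RP-CIT draws $k$ independent pairs and rejects if one of their $p$-values is at most $\alpha/k$.

### 2.3 Theoretical properties

#### 2.3.1 Type I error control

The following is a quantitative version of the second-order regularity conditions in [9].

**Assumption 2.1 (Regularity).** For a constant $C_0$:

A. $K$ is a symmetric Lipschitz probability density, nonincreasing on $[0,\infty)$, with $K(v)\le C_0e^{-|v|/C_0}$.

B. $Z$ takes values in $[0,1]$. On this interval its density $f$ is $C_0$-Lipschitz and lies in $[1/C_0,C_0]$.

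C. For almost every $\omega$, both projected conditional distribution functions $F(x\mid z)$ are continuous in $x$. For some $L=L(\omega)\ge1$, all $x$, and all $z,z'\in[0,1]$, they satisfy
$$|\partial_zF(x\mid z)|\le L,\qquad |\partial_zF(x\mid z)-\partial_zF(x\mid z')|\le L^2|z-z'|.$$

D. $\mathbb E\exp\{L(\Omega)^2/C_0\}\le2$.

Condition A is imposed throughout. Let $\mathcal P$ contain all laws, in all dimensions, that satisfy B–D, and let $\mathcal P_0$ be its null members.

Condition D reflects the sub-Gaussian tails of spherical projections. For example, consider
$$Z\sim\mathrm{Unif}(0,1),\qquad X=\mu Z\mathbf 1_d+E_x,\qquad Y=\mu Z\mathbf 1_d+E_y,\tag{1}$$
with fixed $\mu\ne0$ and independent standard Gaussian noise vectors. Up to an affine change of $Z$ and translations of $X$ and $Y$, this includes the bounded-$Z$ benchmark N1 of [9]. One may take $L=1\vee|\mu\langle r_x,\mathbf 1_d\rangle|\vee|\mu\langle r_y,\mathbf 1_d\rangle|$. Hence (1) belongs to $\mathcal P_0$ for every $d$ once $C_0$ exceeds a constant depending on $\mu$.

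**Theorem 2.2 (Uniform Type I error control).** *Let $1/6<\gamma<1/2$. If $u_n\in(0,1)$ and $\log(1/u_n)=o(\Lambda_n)$, then*
$$\limsup_{n\to\infty}\ \sup_{B\ge1}\ \sup_{P\in\mathcal P_0}\frac{\mathbb P_P\{p(\Omega)\le u_n\}}{u_n}\le1.\tag{2}$$
*Consequently, if $\log k_n=o(\Lambda_n)$, then*
$$\limsup_{n\to\infty}\ \sup_{B\ge1}\ \sup_{P\in\mathcal P_0}\mathbb P_P(\text{RP-CIT rejects})\le\alpha.\tag{3}$$

Beyond this threshold the test itself fails, and not only the union bound.

**Theorem 2.3 (Sharpness).** *Consider model (1) with $d=d_n\ge\log k_n$. Assume $\log k_n=o(n)$ and $B_n+1\ge k_n/\alpha$. The rejection probability of RP-CIT tends to one in each of the following cases:*

(a) *$\gamma>1/6$ and $\log k_n\ge C_1\Lambda_n$, where $C_1$ is a sufficiently large constant;*

(b) *$\gamma<1/6$, with no lower bound on $k_n\ge1$.*

The condition on $B_n$ says only that the test is able to reject.

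*Remark 2.4 (Admissible bandwidths).* For a second-order kernel, Assumption 2.1 of [9] permits $1/8<\gamma<1/2$. Its smoothness condition has to be read on the support of $Z$, because a density that is continuous on $\mathbb R$ cannot be bounded away from zero on its support. Model (1) then satisfies that assumption. Part (b) therefore shows that the range $1/8<\gamma<1/6$ must be excluded from the fixed-$k$ theorem. The cause is boundary bias.

Theorem 2.2 follows from a result about a single projection. Define
$$\beta_1=L^2h^2,\qquad\beta_2=L^2h^3+L^4h^4,\qquad\Gamma=\sqrt{nt}\,\beta_2+t\beta_1 .$$

**Theorem 2.5 (Relative tail expansion).** *Take any sequence of scalar null triplets satisfying B and C with constants $L=L_n$. Let $t=t_n\to\infty$, with $t=o(n)$ and $\Gamma=o(t)$. Then*
$$\left|\log\frac{\mathbb P(\hat T>t)}{\mathbb P(T>t)}+\frac{\sigma^2t^2}{8n}\right|\le C\,\Gamma+o\Big(1+\frac{t^2}n\Big).$$
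*Here $\sigma^2>0$ is the universal constant in (5), and $C$ does not depend on the triplets or on $t_n$. Moreover, $\log\mathbb P(T>t)\sim-t/2$ whenever $1\ll t\ll n$.*

Thus the estimated and oracle tails cease to be equivalent at $t\asymp\sqrt n$, even when the bias is negligible. The discrepancy is conservative. This is what allows Theorem 2.2 to go beyond $\log k\asymp\sqrt n$.

#### 2.3.2 Power analysis

The capture bound of [9] also holds uniformly, with the signal allowed to vanish.

**Theorem 2.6 (Uniform power).** *Let $x_n=\log(k_n/\alpha)$ and $B_n+1\ge k_n/\alpha$. Suppose that*
$$1\ge\rho_n\gg \frac{x_n}{n}+\frac1{nh}+(h+x_nh^2)^2 .$$
*Put $\pi_n(P)=\mathbb P\{\rho(\Omega)\ge\rho_n\}$. Then, uniformly over $P\in\mathcal P$,*
$$\mathbb P_P(\text{RP-CIT does not reject})\le\{1-\pi_n(P)\}^{k_n}+o(1).$$

For example, fix $\rho_0\in(0,1)$ and consider the alternatives in $\mathcal P$ with $\rho\ge\rho_0$ on a product of two spherical caps of radius $\rho_0$, at unknown locations. Such a product has probability at least $(c\rho_0)^{d_x+d_y}$. If $d_x+d_y\ll\log k_n\ll\Lambda_n$, RP-CIT is therefore both uniformly valid and uniformly consistent against this class. For any $\varepsilon>0$, a suitable bandwidth allows $d_x+d_y=n^{1-\varepsilon}$.

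## 3 Extensions

### 3.1 All subexponential budgets

The failure in Theorem 2.3(a) comes from rare directions with large $L$. Without such directions, undersmoothing removes the threshold.

**Theorem 3.1 (Uniformly smooth directions).** *Let $1/4<\gamma<1/2$ and replace Condition D by $L(\Omega)\le C_0$. Then (2) holds whenever $\log(1/u_n)=o(n)$, and (3) holds whenever $\log k_n=o(n)$.*

This is the whole range of budgets in the consistency result [9, Corollary E.11].

### 3.2 Other directions and top-$r$ aggregation

The proof of (2) does not use the uniform distribution of $\Omega$. Taking $\Omega$ uniform on the coordinate pairs shows that Bonferroni aggregation of all $d_xd_y$ coordinatewise tests is valid for $\log(d_xd_y)=o(n)$, provided those pairs satisfy the conditions of Theorem 3.1.

The Markov top-$r$ rule of [9] rejects when at least $r$ of the $p$-values are at most $\alpha r/k$. By (2) and Markov's inequality, it is uniformly valid over $\mathcal P_0$ whenever $\gamma>1/6$ and $\log(k_n/r_n)=o(\Lambda_n)$.

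## 4 Conclusion

The number of projections that RP-CIT can use is governed by its bandwidth. The test is uniformly valid in all dimensions for $\log k\ll\Lambda_n$, and a linear-Gaussian null shows that this order cannot be improved. Smaller bandwidths raise the budget enough to give simultaneous level and power guarantees in nearly linear dimension.

## A Related work

**Estimated Rosenblatt transforms.** Weak limits for statistics with estimated conditional margins appear in [1, 5, 12, 14]. Petersen and Hansen [11] obtain uniform validity at a fixed level. These results do not control relative error at vanishing levels.

**Maxima of many statistics.** Drton, Han and Shi [8] prove moderate deviations for degenerate U-statistics, in a zone of at most $t=o(n^{1/3})$, and apply them to unconditional independence. No conditional distributions are estimated there. The CI tests in [6, 13] allow exponentially many coordinate pairs, but they target residual covariances and use a different calibration.

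**Local permutations.** The methods of [7, 10] calibrate general statistics under smoothness of the full conditional laws, for example in total variation. In model (1) the corresponding Lipschitz constant grows like $\sqrt d$. Assumption 2.1 involves only projected laws.

**Positioning.** The closest work is [9]. From it we take the fixed-$k$ comparison argument and the capture argument for power. From its Lemma E.16 we take the representation of $\kappa$, the four-term expansion, and the order $h^3$ of the integrated squared boundary bias. The role of products of estimation errors is familiar from [13], and exponential tilting is Cramér's method. The correction $\psi$ below is an analogue of the margin-estimation term in empirical copula processes; see [12]. The new steps are the analysis of the estimated transforms under the tilt, the resulting tail expansion, and the matching bounds on $k$.

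## B Limitations

The results concern a compactly supported scalar $Z$, nonnegative kernels, and deterministic polynomial bandwidths. Condition D is an addition to the assumptions of [9]. It can be dropped for fixed $P$ and $k$, where our proof uses only tightness of $L(\Omega)$. We do not determine the constant at the threshold or treat $\gamma=1/6$. The guarantees are asymptotic, and the computational cost remains linear in $k$.

## C Proofs

Write $m=nh$, and note that $nh^2$ grows like a positive power of $n$. Constants $c,C$ do not depend on $n$, $L$ or the dimensions. The norm in $L^p$ is $\|\cdot\|_p$. Besides classical inequalities, we use three published results.

**(T1)** [3, Theorem 2]. Let $R$ be a function of independent variables, and let $R^{(j)}$ be its value after resampling the $j$th one. Put $\mathcal V=\sum_j\mathbb E[(R-R^{(j)})^2\mid\text{sample}]$. Then $\|R-\mathbb ER\|_p\le C(p\|\mathcal V\|_{p/2})^{1/2}$ for $p\ge2$.

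**(T2)** [4]. Let $\Sigma$ be a sum of i.i.d. centered vectors of norm at most $b$ in a separable Hilbert space. Suppose the covariance operator of $\Sigma$ has norm at most $v$. With probability at least $1-e^{-y}$,
$$\|\Sigma\|\le\mathbb E\|\Sigma\|+\sqrt{2y(v+2b\,\mathbb E\|\Sigma\|)}+by/3.$$

**(T3)** [2, 15]. Let $\Sigma_n$ be a sum of $n$ i.i.d. bounded centered vectors in $\mathbb R^r$ with identity covariance, whose characteristic function has modulus below one away from the origin. Let $\mathcal I$ be their Cramér rate function. If $l_n\to0$ slowly enough, then, uniformly on any range $|x|=o(n)$,
$$\mathbb P\{\Sigma_n\in x+[0,l_n)^r\}\sim l_n^r(2\pi n)^{-r/2}e^{-n\mathcal I(x/n)}.$$

### C.1 Feature map and spectrum

Let $\mathcal J_u(u_0)=\mathbf 1\{u\le u_0\}-u_0$, and let $\mathcal K$ be the operator on $L^2[0,1]$ with kernel $e^{-|u-u'|}$. Integration by parts gives $\kappa(u,u')=\langle\mathcal J_u,(2I-\mathcal K)\mathcal J_{u'}\rangle$. Also,
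$$e^{-|w-w'|}=\int_{-\infty}^1\chi_w(w_0)\chi_{w'}(w_0)\,2e^{2w_0}dw_0,\qquad\chi_w(w_0)=e^{-w}\mathbf 1\{w_0\le w\}.$$
Hence $\mathsf k$ has a bounded feature map $\xi(\zeta)$. It is the image of $\mathcal J_u\otimes\mathcal J_v\otimes\chi_w$ under a bounded invertible operator on the $L^2$ space of a finite measure. With
$$S=n^{-1/2}\sum_i\xi(\zeta_i),\qquad\hat S=n^{-1/2}\sum_i\xi(\hat\zeta_i),\tag{4}$$
we have $T=\|S\|^2$ and $\hat T=\|\hat S\|^2$. Let $\mathsf k=\sum_j\lambda_j\varphi_j\otimes\varphi_j$ be the Mercer expansion, with $1=\lambda_1\ge\lambda_2\ge\dots>0$.

**Lemma C.1 (Spectral gap).** *We have $\lambda_2<1/2$ and $\varphi:=\varphi_1=a(u)a(v)g(w)$, where $a,g$ are smooth, $\int a^2=\int g^2=1$, and $a(1-u)=-a(u)$.*

*Proof.* The kernel $\langle\mathcal J_u,\mathcal J_{u'}\rangle$ has eigenfunctions $\cos(j\pi u)$ and eigenvalues $(j\pi)^{-2}$ for $j\geq1$. We have $\mathcal K\ge0$ and $\|\mathcal K\|<1$. So the top eigenvalue of $\kappa$ exceeds $\pi^{-2}$, while its Rayleigh quotient is at most $\pi^{-2}/2$ on functions orthogonal to $\cos\pi u$.

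The second eigenvalue is therefore less than half the first. The top eigenfunction $a$ is not even about $1/2$, so by reflection symmetry it is odd. It is then an eigenfunction of $\mathcal K$, and such functions are smooth.

Finally, $\mathcal K$ has trace one and top eigenvalue at least $\iint e^{-|u-u'|}=2/e$. Its eigenvalue ratio is at most $e/2-1<1/2$. Take $g$ to be its top eigenfunction. □

Define
$$\psi=g(w)^2\{a(u)^2-1\}+g(w)^2\{a(v)^2-1\}+g(w)^2-1,$$
$$\sigma^2=\int\psi^2=2\int g^4\int(a^2-1)^2+\int(g^2-1)^2>0.\tag{5}$$
Each $\varphi_j$ integrates to zero in $u$ and in $v$ separately. Moreover, $\varphi^2-1-\psi=g^2\{a(u)^2-1\}\{a(v)^2-1\}$. Thus
$$\int\psi=\int\psi\varphi_j=\int\varphi^3=0,\qquad\int\psi\varphi^2=\sigma^2.\tag{6}$$

### C.2 Estimation errors under an exponential tilt

Fix a scalar null triplet with $Lh\le1$. Through the quantile maps, the data are functions of $\zeta_1,\dots,\zeta_n$. For small $\tau\ge0$, let $\mathbb P_\tau$ make the $\zeta_i$ i.i.d. with density proportional to $e^{\tau\varphi}$, keeping these maps fixed.

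This density is $1+\tau\varphi+O(\tau^2)$. Up to $O(\tau^3)$, the density of $W$ is $1+\frac{\tau^2}2(g^2-1)$, and that of $U$ given $W$ is $1+\frac{\tau^2}2g^2(a^2-1)$.

**Bias.** Choose $c_1>0$ with $K(c_1)>0$. Partition $[0,1]$ into equal bins $I_b$ of length between $c_1h/2$ and $c_1h$, and let $n_b$ be the bin counts. For a small $c_2>0$ and $z\in I_b$, the supremum and variation of $K((z-\cdot)/h)$ on $I_{b'}$ are at most $Ce^{-2c_2|b-b'|}$.

Let $\eta_b=e^{-c_2j_b}$, where $j_b$ is the number of bins between $I_b$ and the nearer endpoint. We identify sequences indexed by bins with step functions of $z$. Put $\beta(z)=Lh\,\eta(z)+L^2h^2$, so that $\int\beta\le C\beta_1$ and $\int\beta^2\le C\beta_2$.

Let $\bar f(z)=\mathbb E_\tau K_h(z-Z)$. Then $\bar f\asymp1$ and $\bar f/f=1+O(\eta+h+\tau^2)$. Define
$$\bar F_z(x)=\mathbb E_\tau[K_h(z-Z)\mathbf 1\{X'\le x\}]/\bar f(z),\qquad\bar U_i=\bar F_{Z_i}(X_i'),$$
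and define $\bar V_i$ likewise. By symmetry of $K$, the kernel-weighted mean of $Z-z$ at $\tau=0$ is $O(h\eta(z)+h^2)$. Taylor's formula and the density expansions give
$$\bar U_i-U_i=\frac{\tau^2}2g(W_i)^2\int_0^{U_i}(a^2-1)+O\{\beta(Z_i)+\tau^2Lh+\tau^3\}.\tag{7}$$

**Local discrepancies.** With $\mathbb E_n$ the empirical mean, let
$$d_b=h^{-1}\sup\big|(\mathbb E_n-\mathbb E_\tau)[G\,\mathbf 1\{\Xi\in I',Z\in I\}]\big|.$$
The supremum is over intervals $I\subset I_b$ and $I'\subset\mathbb R$, over $\Xi\in\{X',Y',U,V\}$, and over the seven bounded functions
$$G\in\{1,\ \partial_u\varphi/\bar f,\ U\partial_u\varphi/\bar f,\ \partial_v\varphi/\bar f,\ V\partial_v\varphi/\bar f,\ \partial_w\varphi,\ W\partial_w\varphi\}.$$
Put $\delta_b=\sum_{b'}e^{-c_2|b-b'|}d_{b'}$. Integration by parts on each bin gives
$$\big|(\mathbb E_n-\mathbb E_\tau)[K_h(z-Z)\,G\,\mathbf 1\{\Xi\in I'\}]\big|\le C\delta(z).\tag{8}$$
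Let $\Delta_Z$ be the supremum distance between $F_Z$ and the empirical distribution function of $Z$. Set
$$\epsilon(z)=1\wedge\{\delta(z)+\beta(z)+\tau^2+m^{-1/2}+\Delta_Z\},$$
$$\bar\epsilon^2=\mathbb E_n\epsilon(Z)^2+\int_0^1\epsilon^2,\qquad r_p^2=\frac1m+\beta_2+\tau^4+\frac pn .$$

**Lemma C.2 (Average error).**

(a) *$|\hat\zeta_i-\zeta_i|\le C\epsilon(Z_i)$ and $h\sum_bd_b\le C\bar\epsilon$.*

(b) *$\|\bar\epsilon\|_{2p}\le Cr_p$ for $p\ge1$.*

(c) *Given $\zeta_1$, the difference $\hat U_1-\bar U_1$ has mean $O(1/m)$ and fourth moment $O(m^{-2})$.*

*Proof.* (a) The first bound follows from (7) and (8). For the second, if $d_b\le1$ then $d_b\le\epsilon_b$. Otherwise $\epsilon_b=1$, and we use $md_b\le C(n_b+m)$.

(b) Let $H(y)=y^2/(1+y)$. This function is convex, and $H(Cy)\le C^2H(y)$ for $C\geq1$. Jensen's inequality gives $\sum_bH(\delta_b)\le C\sum_bH(d_b)$. Since $n_b\le m(C+d_b)$, separating the bins with $d_b>1$ gives
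$$n\bar\epsilon^2\le C\Big\{m\sum_bH(d_b)+n\beta_2+n\tau^4+h^{-1}+n\Delta_Z^2\Big\}.$$

Replace the sample size by a Poisson variable of mean $n$, keeping the normalization by $n$. The $d_b$ become independent. The expectation of a nonnegative function of the original sample is at most $e\sqrt n$ times its Poissonized expectation.

Apply the Vapnik–Chervonenkis bound conditionally on $n_b$, and Bernstein's inequality to $n_b$. For $y\ge1$, this gives $md_b\le C(\sqrt{my}+y)$ with probability at least $1-Ce^{-y}$, and then $mH(d_b)\le Cy$. For the original sample it follows that
$$\mathbb E_\tau\exp\Big\{cm\sum_bH(d_b)\Big\}\le e\sqrt n\,C^{1/h}\le e^{C'/h}.$$
The sum $m\sum_bH(d_b)$ thus has $L^p$ norm at most $C(h^{-1}+p)$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\|\Delta_Z\|_{2p}\le C(\tau^2+\sqrt{p/n})$, which completes (b).

(c) Write the difference as $\mathcal N/\mathcal D$, where $\mathcal D=\sum_jK((Z_1-Z_j)/h)$. Given $\zeta_1$, both are sums of independent bounded terms with variance $O(m)$. Also $\mathbb E\mathcal N=O(1)$ and $\mathbb E\mathcal D\asymp m$.

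The ratio is bounded, and $\mathcal D<\mathbb E\mathcal D/2$ has probability at most $e^{-cm}$. This gives the fourth moment. For the mean, apply Cauchy–Schwarz to
$$\frac{\mathcal N}{\mathcal D}=\frac{\mathcal N}{\mathbb E\mathcal D}-\frac{\mathcal N}{\mathcal D}\cdot\frac{\mathcal D-\mathbb E\mathcal D}{\mathbb E\mathcal D}.\qquad\square$$

**Lemma C.3 (Hilbert-space error).** *For $p\ge2$,*
$$\big\|\,\|\hat S-S\|\,\big\|_p^2\le C\{pr_p+n\tau^2r_p^2+nr_p^4\}.$$

*Proof.* By Minkowski's inequality, it suffices to bound the difference of the normalized sums of $\mathcal J\otimes\mathcal J\otimes\chi$, uniformly at each fixed $(u_0,v_0,w_0)$. At that point put
$$\alpha_i=\mathcal J_{\hat U_i}-\mathcal J_{U_i},\qquad\alpha_i'=\mathcal J_{\hat V_i}-\mathcal J_{V_i},\qquad\alpha_i''=\chi_{\hat W_i}-\chi_{W_i}.$$
The $i$th difference equals
$$\alpha_i\mathcal J_{V_i}\chi_{\hat W_i}+\mathcal J_{U_i}\alpha_i'\chi_{\hat W_i}+\mathcal J_{U_i}\mathcal J_{V_i}\alpha_i''+\alpha_i\alpha_i'\chi_{\hat W_i}.$$

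We have $|\alpha_i|\le\mathbf 1\{|U_i-u_0|\le C\epsilon(Z_i)\}$. At most $Cm(\epsilon_b+d_b)$ such indices lie in bin $b$, and the same holds for $\alpha_i'$. Also $\sum_i|\alpha_i''|\le Cn\Delta_Z$. By Lemma C.2(a),
$$\sum_i(|\alpha_i|+|\alpha_i'|+|\alpha_i''|)\le Cn\bar\epsilon.\tag{9}$$

For the first sum, condition on all $(U_i,W_i)$. The factors $\mathcal J_{V_i}$ are then independent and bounded, with means $O(\tau)$. By Hoeffding's inequality and (9), the normalized sum has conditional $L^p$ norm at most $C(\sqrt{p\bar\epsilon}+\sqrt n\,\tau\bar\epsilon)$. The next two sums obey the same bound, conditioning on all $(V_i,W_i)$ and on all $W_i$, respectively.

For the fourth sum, define
$$E_b=\sup_{j\in\mathbb N}\Big[\#\big\{i:Z_i\in I_b,\ |U_i-u_0|\vee|V_i-v_0|\le\sqrt{j/m}\big\}-C_2j\Big]_+ .$$
After Poissonization, the $j$th count is Poisson with mean at most $Cj$. For large $C_2$, therefore, $\mathbb Ee^{E_b}\le1+\sum_{j\ge1}e^{-j}\le2$. As before, $\|\sum_bE_b\|_p\le C(h^{-1}+p)$.

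Choosing $j=\lceil Cm\epsilon_b^2\rceil$ in each bin gives $\sum_i|\alpha_i\alpha_i'|\le Cn\bar\epsilon^2+\sum_bE_b$. Lemma C.2(b) finishes the proof. □

### C.3 The leading coordinate

From here through Appendix C.4, assume the conditions of Theorem 2.5, and set
$$\theta=\sqrt t,\qquad\tau=\sqrt{t/n},\qquad s=t/\sqrt n,\qquad N=1+s^2+\Gamma .$$
Then $N=o(t)$ and $Lh\to0$. On the tail event, the leading coordinate of $\hat S$ has size about $\theta$, so it needs a finer approximation than Lemma C.3. Define
$$R=\tau\sum_i\Big\{\varphi(\hat\zeta_i)-\varphi(\zeta_i)+\frac\tau2\psi(\zeta_i)\Big\}.$$

**Lemma C.4 (Linearization).** *We have $|\mathbb E_\tau R|\le C\Gamma+o(N)$. For $p\ge2$,*
$$\|R-\mathbb E_\tau R\|_p^2\le Cp\,\{tr_p^2+s^2(h+\beta_1)\}.$$

*Proof.* **Mean.** Drop the observation index $1$ and write $\Delta=(\Delta_1,\Delta_2,\Delta_3)=\hat\zeta-\zeta$. By (7) and Lemma C.2(c),
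$$\mathbb E_\tau|\Delta|^2\le C(m^{-1}+\beta_2+\tau^4),\qquad\mathbb E_\tau|\Delta|^3\le C(m^{-3/2}+\beta_2+\tau^6).$$
With $D_U=a(\hat U)-a(U)$ and $D_V=a(\hat V)-a(V)$,
$$\varphi(\hat\zeta)-\varphi(\zeta)=D_Ua(V)g(\hat W)+a(U)D_Vg(\hat W)+a(U)a(V)\{g(\hat W)-g(W)\}+D_UD_Vg(\hat W).$$

In the first term, integrate out $V$ using $\mathbb E_\tau[a(V)\mid U,W]=\tau a(U)g(W)+O(\tau^3)$. Its mean is
$$\tau\,\mathbb E_\tau[a(U)a'(U)g(W)^2\Delta_1]+O(\tau\,\mathbb E_\tau|\Delta|^2)+o(\tau^3).$$
Insert (7) and Lemma C.2(c), and use
$$\int_0^1a(u)a'(u)\int_0^u(a^2-1)\,du=-\frac12\int(a^2-1)^2.$$
The mean of the first term becomes
$$-\frac{\tau^3}4\int g^4\int(a^2-1)^2+O(\tau\beta_1+\tau/m+\beta_2)+o(\tau^3).$$
The second term has the same expansion.

For the third term, use $\mathbb E_\tau[a(U)a(V)\mid W]=\tau g(W)+O(\tau^3)$ and
$$\mathbb E_\tau[\Delta_3\mid\zeta]=\frac{\tau^2}2\int_0^W(g^2-1)+O(\tau^3+1/n).$$
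Its mean is $-\frac{\tau^3}4\int(g^2-1)^2$, with the same errors. The three leading terms add to $-\tau^3\sigma^2/4$. By (6), they cancel $\frac\tau2\mathbb E_\tau\psi=\tau^3\sigma^2/4+O(\tau^4)$.

The fourth term is $a'(U)a'(V)g(\hat W)\Delta_1\Delta_2+O(|\Delta|^3)$. Condition on $\zeta_1$ and all $Z_j$. The conditional covariance of $\Delta_1$ and $\Delta_2$ is $O(\tau\sum_jw_{1j}^2)$, which has expectation $O(\tau/m)$.

The conditional mean of $\Delta_1$ is a ratio with denominator $\mathcal D$. Given $\zeta_1$, its numerator has mean $O(1+m\beta(Z_1)+m\tau^2)$ and variance $O(m\beta_1+m\tau^4)$. Since $\beta_1/m\le\beta_2+m^{-2}$, this ratio has second moment $O(m^{-2}+\beta_2+\tau^4)$. The same holds for $\Delta_2$. Altogether,
$$|\mathbb E_\tau R|\le Cn\tau(\beta_2+\tau\beta_1+\tau/m+m^{-3/2})+o(s^2).$$
The first two terms give $C\Gamma$. The next two are of orders $s(nh^2)^{-1/2}$ and $s^{1/2}(nh^2)^{-3/4}$, and both are $o(N)$.

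**Fluctuation.** Let $R_{-j}$ be $R$ computed without observation $j$, with $\tau$ and $h$ unchanged. We claim that
$$|R-R_{-j}|\le C\tau\{\epsilon(Z_j)+\bar\epsilon+\tau\eta(Z_j)+\tau Lh\}.\tag{10}$$

If $Z_i\in I_b$ and $Z_j\in I_{b'}$, then $w_{ij}\le Ce^{-2c_2|b-b'|}/n_b$. Both $\delta$ and $\epsilon$ change by a factor of at most $e^{c_2}$ between adjacent bins. Hence
$$\sum_iw_{ij}\le C,\qquad\sum_iw_{ij}\delta(Z_i)\le C\delta(Z_j),\qquad\sum_iw_{ij}\epsilon(Z_i)\le C\epsilon(Z_j).\tag{11}$$
Also $w_{ij}\le C\epsilon(Z_i)$, because (8) gives $w_{ij}\le C/m$ when $\delta(Z_i)$ is small.

For $i\ne j$,
$$\hat U_i-\hat U_i^{-j}=w_{ij}\big(\mathbf 1\{X_j'\le X_i'\}-\hat U_i^{-j}\big).$$
The analogous identities hold for $\hat V_i$, and for $\hat W_i$ with weight $1/n$. In particular $|R-R_{-j}|\le C\tau$, which proves (10) when $\delta(Z_j)\ge1$.

Suppose now that $\delta(Z_j)<1$, so that $\delta(Z_j)\le\epsilon(Z_j)$. The mean value theorem and (11) give
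$$(R-R_{-j})/\tau=\frac\tau2\psi(\zeta_j)+\Sigma_U+\Sigma_V+\Sigma_W+O\{\epsilon(Z_j)+\bar\epsilon\},$$
where
$$\Sigma_U=\sum_iw_{ij}\,\partial_u\varphi(\zeta_i)\big(\mathbf 1\{X_j'\le X_i'\}-U_i\big),$$
and $\Sigma_V,\Sigma_W$ are the corresponding sums for the other two coordinates.

By (8) and (11), replacing $w_{ij}$ by $K_h(Z_i-Z_j)/(n\bar f(Z_i))$ costs $O(\delta(Z_j))$. Replacing the resulting empirical mean by its expectation, with $(X_j',Z_j)$ held fixed, costs the same by (8).

To evaluate this expectation, use the density $1+\tau\varphi+O(\tau^2)$ and the identity
$$\int_0^1a(u)a'(u)\big(\mathbf 1\{u_0\le u\}-u\big)\,du=-\frac12\{a(u_0)^2-1\}$$
at $u_0=F_{X'|Z}(X_j'\mid z)=U_j+O(L|z-Z_j|)$. Since
$$\int_0^1K_h(z-Z_j)\frac{f(z)}{\bar f(z)}\,dz=1+O(\eta(Z_j)+h+\tau^2),$$
we obtain
$$\Sigma_U=-\frac\tau2g(W_j)^2\{a(U_j)^2-1\}+O\{\epsilon(Z_j)+\tau\eta(Z_j)+\tau Lh\}.$$
The same calculation applies to $\Sigma_V$. The identity with $g$ in place of $a$ gives
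$$\Sigma_W=-\frac\tau2\{g(W_j)^2-1\}+O\Big(h\sum_bd_b+\tau^2\Big).$$
The leading terms cancel $\frac\tau2\psi(\zeta_j)$, and (10) follows.

Resampling one observation changes $\delta$ and $\Delta_Z$ by $O(1/m)$. It therefore changes $\epsilon$ and $\bar\epsilon$ by at most a constant factor. Applying (10) to both samples gives
$$\mathcal V\le C\Big\{t\bar\epsilon^2+\tau^4\sum_j\eta(Z_j)^2+s^2(h+\beta_1)\Big\}.$$
Bernstein's inequality gives $\|\sum_j\eta(Z_j)^2\|_p\le C(nh+p)$. Now apply (T1) and Lemma C.2(b). □

**Corollary C.5 (Remainder bounds).** *There is $\varepsilon_n\to0$ such that, for each $1\le y\le5t$, with $\mathbb P_\tau$-probability at least $1-2e^{-y}/n$,*
$$\|\hat S-S\|^2\le\varepsilon_n(N+y),\qquad|R|\le C\Gamma+\varepsilon_n(N+y).\tag{12}$$

*Proof.* Take $p=y+\log n$ and $\varsigma=n^{-c}+\sqrt\tau$, with $c$ small. Eventually $\Gamma\le t$, so $\beta_1^2\le\beta_2\le\tau$. Hence $r_p+h+\beta_1\le C\varsigma$. Furthermore,
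$$tr_p^2\le s(nh^2)^{-1/2}+\tau\Gamma+\tau^2s^2+\tau^2p\le C\varsigma(N+p),$$
$$nr_p^4\le C\{(nh^2)^{-1}+\Gamma^2/t+\tau^4s^2+p^2/n\}\le o(N)+C\varsigma p.$$
Lemma C.3 thus gives $\big\|\,\|\hat S-S\|\,\big\|_p^2\le o(N)+C\varsigma p$. Lemma C.4 gives $\|R-\mathbb E_\tau R\|_p\le C\sqrt\varsigma\,(N+p)$.

Finally, $\sqrt\varsigma\log n=o(N)$. Indeed, the left side tends to zero if $\tau\le n^{-1/5}$, and otherwise $N\ge n^{1/5}$. Markov's inequality at order $p$ completes the proof. □

### C.4 Proof of Theorem 2.5

Fix an integer $J\ge2$ and put
$$A_j=n^{-1/2}\sum_i\varphi_j(\zeta_i),\qquad A=A_1,\qquad M=\frac{1}{\sigma\sqrt n}\sum_i\psi(\zeta_i),$$
$$Q=\sum_{j\ge2}\lambda_jA_j^2,\qquad Q_J=\sum_{j=2}^J\lambda_jA_j^2.$$
Define $\hat A,\hat Q$ in the same way from the $\hat\zeta_i$, and let
$$\Upsilon=\theta(A-\theta)+Q_J/2-\sigma sM/2.$$
Since $\hat T=\hat A^2+\hat Q$ and $\theta\hat A=\theta A-\sigma sM/2+R$,
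$$\frac{\hat T-t}2=\Upsilon+R+\frac{\hat Q-Q_J}2+\frac{(\hat A-\theta)^2}2.\tag{13}$$
By Mercer's theorem, $\vartheta_J=\sup_\zeta\sum_{j>J}\lambda_j\varphi_j(\zeta)^2$ tends to zero. The constants in Steps 1 and 2 do not depend on $J$.

**Step 1: a local tail bound.** Fix $\varrho,\varrho'$ with $2\lambda_2<\varrho<\varrho'<1$. For $1\le y\le5t$, let $\mathcal G_y$ be the event that (12) holds and
$$Q\le\varrho y+CN,\qquad Q-Q_J\le C\vartheta_J(N+y),\qquad M^2\le C(N+y).\tag{14}$$
We claim that, for every interval $I$ of length one,
$$\mathbb P_\tau(\mathcal G_y^c)\le Ce^{-y},\qquad\mathbb P_\tau(\theta A\in I,\ \mathcal G_y^c)\le Ce^{-y}/\theta.\tag{15}$$

Corollary C.5 handles failure of (12). Each quantity in (14) is the squared norm of an i.i.d. sum. Orthogonality to $1$ and $\varphi$ shows that the tilted means of these sums have norms $O(s)$, $O(s\sqrt{\vartheta_J})$ and $O(s)$.

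Split the sample into a large fixed number $l$ of nearly equal blocks. Each centered sum has norm at most $l/(l-1)$ times the largest norm of its $l$ leave-one-block-out subsums. By (T2), with probability at least $1-e^{-y}$, such a subsum has norm at most
$$C+\sqrt{(2\lambda_2+o(1))y},\qquad C\sqrt{\vartheta_Jy},\qquad C\sqrt y,$$
in the three respective cases. For large $l$, these bounds imply (14).

Conditionally on all observations outside one block, the Berry–Esseen theorem for that block gives $\mathbb P_\tau(\theta A\in I\mid\cdot)\le C/\theta$. A union bound over the blocks proves (15).

**Step 2: localization.** Let $p_*=\theta^{-1}e^{-t/2}$. Since $\int\varphi^3=0$,
$$d\mathbb P/d\mathbb P_\tau=\exp\{-t/2-\theta(A-\theta)+O(s^2)\}.$$
Summing over unit intervals gives
$$\mathbb P\{\theta(A-\theta)\ge-v,\ \mathcal G_y^c\}\le p_*e^{CN+v-y},\qquad\mathbb P\{\theta(A-\theta)\ge v\}\le p_*e^{CN-v}.\tag{16}$$
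The likelihood ratio has second moment $e^{t+o(t)}$ under $\mathbb P_\tau$. So Cauchy–Schwarz gives $\mathbb P(\mathcal G_{4t}^c)\le e^{-t}$ eventually.

Let $\mathcal E=\{\hat T>t,\hat A\ge0\}$ and $\mathcal E'=\mathcal E\cup\{\Upsilon>0\}$. On $\mathcal E$ we have $\theta(\hat A-\theta)\ge-\hat Q$. Also $\hat Q\le(\sqrt Q+\|\hat S-S\|)^2$. By (12) and (14), it follows that
$$\theta(A-\theta)\ge-\varrho'y-CN\qquad\text{on }\mathcal E'\cap\mathcal G_y.$$

For a large constant $D$, put $\mathcal H=\mathcal G_{DN}\cap\{\theta|A-\theta|\le DN\}$. Apply (16) to the sets $\mathcal E'\cap(\mathcal G_{y+1}\setminus\mathcal G_y)$ for $y=DN,DN+1,\dots$, up to $4t$. Since $\varrho'<1$, the resulting series is geometric, and
$$\mathbb P(\mathcal E'\setminus\mathcal H)\le p_*e^{(C-cD)N}.\tag{17}$$

On $\mathcal H$ we have $\hat A>0$, $(\hat A-\theta)^2=O(N^2/t)=o(N)$, and $\hat Q-Q=o(N)$. Given $\varepsilon\in(0,1)$ and $D$, take $J$ large. Then (13) gives
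$$\big|(\hat T-t)/2-\Upsilon\big|\le v_n:=C\Gamma+\varepsilon N\qquad\text{on }\mathcal H.$$
For large $D'$, the set $\mathcal H$ lies in
$$\mathcal B=\Big\{\theta|A-\theta|\le D'^2N,\ \ \sum_{j=2}^JA_j^2+M^2\le D'N\Big\}.$$
Up to the additive error (17), we therefore have
$$\mathbb P(\Upsilon>v_n,\mathcal B)\le\mathbb P(\mathcal E)\le\mathbb P(\Upsilon>-v_n,\mathcal B).\tag{18}$$

**Step 3: a finite-dimensional calculation.** The vector $\boldsymbol\varphi=(\varphi_1,\dots,\varphi_J,\psi/\sigma)$ has identity covariance. Every nonzero linear combination of its coordinates is continuous and nonconstant on the cube, hence nonlattice. So (T3) applies.

Let $c_j=\int\varphi^2\varphi_j$ and $\mathbf c=(c_2,\dots,c_J,\sigma)$. Expanding the Legendre transform gives
$$\mathcal I(x)=\frac{|x|^2}2-\frac16\int\langle x,\boldsymbol\varphi\rangle^3+\mathcal I_4(x)+O(|x|^5),$$
where $\mathcal I_4$ is a quartic form with
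$$\mathcal I_4(1,0,\dots,0)=\frac{|\mathbf c|^2}8-\frac{\int\varphi^4-3}{24}=:\iota.$$
In the coordinates $y=\theta(A-\theta)$ and $z=(A_2,\dots,A_J,M)$, the exponent in (T3) is, uniformly on $\mathcal B$,
$$n\mathcal I=\frac t2+y+\frac{|z|^2}2-\frac s2\langle z,\mathbf c\rangle+\iota s^2+o(N).$$

The variable $\Upsilon$ changes by $o(1)$ across a cube in (T3), so sums over cubes may be replaced by integrals. For $|v|\le CN$, integrating in $y$ over $\{\Upsilon>v\}$ produces the factor $\exp(-v+Q_J/2-\sigma sM/2)$. The remaining integral is Gaussian:

- coordinate $A_j$ contributes $(1-\lambda_j)^{-1/2}\exp\{s^2c_j^2/(8(1-\lambda_j))\}$;
- coordinate $M$ contributes one, because its two linear terms cancel.

This Gaussian has mean $O(s)$ and bounded covariance. For large $D'$, restricting both integrations to $\mathcal B$ therefore loses at most a fraction $\varepsilon$. We conclude that
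$$\log\mathbb P(\Upsilon>v,\mathcal B)=\log\frac{p_*\Pi_J}{\sqrt{2\pi}}-v+\Big(\varkappa_J-\frac{\sigma^2}8\Big)s^2+O(\varepsilon N),$$
where
$$\Pi_J=\prod_{j=2}^J(1-\lambda_j)^{-1/2},\qquad\varkappa_J=\frac{\int\varphi^4-3}{24}+\frac18\sum_{j=2}^J\frac{\lambda_jc_j^2}{1-\lambda_j}.$$

**Step 4: conclusion.** The sequences $\Pi_J,\varkappa_J$ have finite limits $\Pi,\varkappa$. The probabilities in (18) are thus at least $p_*e^{-CN}$, with $C$ independent of $J$. Given $\varepsilon$, choose $D$ so that (17) is at most an $\varepsilon$ fraction of this bound. Then choose $J$, then $D'$, and let $n\to\infty$.

Replacing $g$ by $-g$ treats the event $\{\hat T>t,\hat A<0\}$ in the same way. Since $\varepsilon$ is arbitrary,
$$\log\mathbb P(\hat T>t)=\log\frac{2p_*\Pi}{\sqrt{2\pi}}+\Big(\varkappa-\frac{\sigma^2}8\Big)s^2+O(\Gamma)+o(1+s^2).$$

For $T$, repeat the argument with $\hat S=S$, $R=0$ and $\Gamma=0$, and omit the term $-\sigma sM/2$ from $\Upsilon$. The coordinate $M$ now contributes $e^{\sigma^2s^2/8}$. Thus, for every $1\ll t\ll n$,
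$$\log\mathbb P(T>t)=\log\frac{2p_*\Pi}{\sqrt{2\pi}}+\varkappa s^2+o(1+s^2).$$
Both assertions follow. □

### C.5 Proofs of Theorems 2.2 and 3.1

**The critical value.** Write $u=u_n$, $x=\log(1/u)$, $\Theta(t)=\mathbb P(T>t)$, and $j=\lfloor(B+1)u\rfloor$. If $j=0$, the event $p\le u$ is empty. Otherwise it equals $\{\hat T>q\}$, where $q$ is the $j$th largest reference statistic. Exchangeability and Markov's inequality give
$$\mathbb E\,\Theta(q)\le u,\qquad\mathbb P(q>t)\le B\Theta(t)/j\le2\Theta(t)/u.\tag{19}$$

Suppose $1\ll x\ll n$. By Theorem 2.5, $\Theta(x)\ge u^{2/3}$ eventually and $\Theta(3x)=o(u)$. The number of reference statistics above $x$ is binomial with mean at least $ju^{-1/3}/2$. Chernoff's bound and (19) give, uniformly in $B$,
$$\mathbb P(q\le x)=o(u),\qquad\mathbb P(q>3x)\to0.\tag{20}$$

*Proof of Theorem 2.2.* Take arbitrary sequences $P_n\in\mathcal P_0$ and $B_n$. Passing to subsequences, we may assume that $x$ is bounded or tends to infinity.

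Suppose $x$ is bounded. The variables $L(\Omega)$ are tight and $nh^6\to0$. Lemma C.3 with $\tau=0$ and $p=2$ gives $\|\hat S-S\|\to0$ in probability. The statistic $T$ converges to a weighted sum of chi-square variables, whose law is continuous. Hence the Kolmogorov distance between $\hat T(\Omega)$ and $T$ vanishes, and $\mathbb P(\hat T>q)\le\mathbb E\Theta(q)+o(1)\le u+o(1)$.

Suppose $x\to\infty$. Since $x=o(\Lambda_n)$ and $xh^2=(x^3nh^8)^{1/3}(nh^2)^{-1/3}$,
$$e_n:=(xnh^6)^{1/2}+(x^3nh^8)^{1/2}+xh^2\to0.$$
In particular $x=o(n)$.

By Condition D, the directions with $L^2>2C_0x$ have probability at most $2u^2$. For every other direction and every $t\in[x,3x]$, we have $\Gamma\le Ce_nL^2=o(t)$. Theorem 2.5 holds along arbitrary sequences, so, uniformly over these choices,
$$\mathbb P\{\hat T(\omega)>t\}\le(1+o(1))\,e^{Ce_nL(\omega)^2}\,\Theta(t).$$
Apply this at $t=q\wedge3x$ on $\{q>x\}$. The reference pool is independent of the data and of $\Omega$, so
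$$\mathbb P\{p(\Omega)\le u\}\le o(u)+(1+o(1))\,\mathbb Ee^{Ce_nL(\Omega)^2}\,\{\mathbb E\Theta(q)+\Theta(3x)\}.$$
Jensen's inequality and Condition D give $\mathbb Ee^{Ce_nL^2}\le2^{CC_0e_n}\to1$. This proves (2). The union bound with $u_n=\alpha/k_n$ gives (3). □

*Proof of Theorem 3.1.* For bounded $L$ and $nh^4\to0$,
$$\Gamma\le C\big\{(t^2/n)^{1/4}(nh^4)^{3/4}+(t^2/n)^{1/2}(nh^4)^{1/2}\big\}=o(1+t^2/n).$$
Theorem 2.5 then gives $\mathbb P(\hat T>t)\le(1+o(1))\Theta(t)$ whenever $1\ll t\ll n$. The preceding argument applies with this bound. □

### C.6 Proof of Theorem 2.3

Under (1), a projection gives $X'=\mu_xZ+\mathcal N$ and $Y'=\mu_yZ+\mathcal N'$, with independent standard normal errors. The slopes are $\mu_x=\mu\langle r_x,\mathbf 1_d\rangle$ and $\mu_y=\mu\langle r_y,\mathbf 1_d\rangle$. Here $\tau=0$, and $\Phi$ is the standard normal distribution function.

**Lemma C.6 (Steep projections).** *There is $c_3>0$ with the following property. Fix $\delta_0\in(0,1)$. Suppose that $1\le L\le c_3/h$, that $|\mu_x|,|\mu_y|\in[\delta_0L,L]$, and that $n\beta_2^2\to\infty$. Then $\hat T\ge c(\delta_0)\,n\beta_2^2$ with probability tending to one, uniformly in the slopes.*

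*Proof.* A smooth function $\ell$ with $\int\ell=0$ satisfies $\ell(u)=-\langle\ell',\mathcal J_u\rangle$. The constant $1$ is the inner product of $\chi_w$ with the function equal to $1$ for $w_0<0$ and to $e^{-w_0}/2$ for $w_0\geq0$. By (4),
$$\Big|n^{-1/2}\sum_i\ell(\hat U_i)\ell(\hat V_i)\Big|\le C_\ell\sqrt{\hat T}.$$
Write each summand as
$$\ell(U_i)\ell(\hat V_i)+\{\ell(\hat U_i)-\ell(U_i)\}\ell(V_i)+\{\ell(\hat U_i)-\ell(U_i)\}\{\ell(\hat V_i)-\ell(V_i)\}.$$
The first two normalized sums are $O_P(1)$, by conditioning on the $(Y',Z)$ sample and the $(X',Z)$ sample, respectively.

In the third sum, replace $\hat U_i,\hat V_i$ by $\bar U_i,\bar V_i$. By (7) and Lemma C.2(c), this costs $O_P(\sqrt n/m+\sqrt{n\beta_2/m})=o_P(\sqrt n\beta_2)$. What remains is a bounded i.i.d. sum. Hence
$$n^{-1/2}\sum_i\ell(\hat U_i)\ell(\hat V_i)=\sqrt n\int_0^1\Psi_x\Psi_y+o_P(\sqrt n\beta_2),$$
where $\Psi_x(z)=\mathbb E[\ell(\bar U)\mid Z=z]$ and $\Psi_y(z)=\mathbb E[\ell(\bar V)\mid Z=z]$.

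Given $Z=z$, we have $\bar U=\mathbb E_D\Phi(\mathcal N-\mu_xD)$, where $D$ has density proportional to $K_h$ on $[-z,1-z]$. We use two choices of $\ell$.

*Boundary bias.* For $\ell(u)=u-1/2$,
$$\Psi_x(z)=\mathbb E_D\Phi(-\mu_xD/\sqrt2)-1/2.$$
The symmetric part of the range of $D$ cancels, and the remaining part has one sign. So $\Psi_x\Psi_y$ does not change sign on $[0,1]$. For $z\le c_1h/2$ we have $|\Psi_x(z)|\ge c|\mu_x|h$, and similarly for $\Psi_y$. Therefore $|\int\Psi_x\Psi_y|\ge c\,\delta_0^2L^2h^3$.

*Interior bias.* For $\ell(u)=(u-1/2)^2-1/12$, expand
$$\bar U-U=-\mu_x\,\mathbb ED\;\Phi'(\mathcal N)+\tfrac12\mu_x^2\,\mathbb ED^2\,\Phi''(\mathcal N)+O(|\mu_xh|^3).$$
Here $|\mathbb ED|\le Ch\eta(z)$ and $\mathbb ED^2\asymp h^2$. Symmetry gives $\mathbb E[(U-\frac12)\Phi'(\mathcal N)]=0$, whereas $c_4:=-\mathbb E[(U-\frac12)\Phi''(\mathcal N)]>0$. Thus
$$\Psi_x(z)=-\mu_x^2\big\{c_4\,\mathbb ED^2+O(h^2\eta(z)^2+Lh^3)\big\},$$
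and similarly for $\Psi_y$. For small $c_3$, this gives $\int\Psi_x\Psi_y\ge c\,\delta_0^4L^4h^4$.

The larger of the two bounds is at least a constant times $\beta_2$. □

*Proof of Theorem 2.3.* Put $x=\log(k/\alpha)$. Passing to subsequences, we may assume that $k\to\infty$ or that $k$ is bounded.

Suppose $k\to\infty$. Take $L=c\min(\sqrt x,1/h)$ with $c$ small, and $\delta_0=1/2$. The density of $\langle r_x,\mathbf 1_d\rangle$ at $y$ is at least a constant times $e^{-y^2}$ when $y^2\le d/2$. Since $d\ge\log k$, one pair has both absolute slopes in $[L/2,L]$ with probability at least $k^{-1/2}$. With probability tending to one, some sampled pair does.

Select the first such pair; this choice is independent of the data. In both cases (a) and (b), $x\ge\Lambda_n$ eventually, and
$$n\beta_2^2\ge c\min\{x^2nh^6+x^4nh^8,\ n\}\ge c\,x\min\{x/\Lambda_n,\ n/x\}.$$
In case (a), take $C_1$ large. In case (b), $\Lambda_n\to0$. In either case, Lemma C.6 gives $\hat T>3x$ with probability tending to one. By (20), the test rejects with probability tending to one.

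Bounded $k$ occurs only in case (b). There $q=O_P(1)$ by (19), and $nh^6\to\infty$. As $\delta_0\to0$, the probability that both absolute slopes of the first pair lie in $[\delta_0^{1/2},\delta_0^{-1/2}]$ tends to one, uniformly in $d$. On that event, Lemma C.6 with $L=\delta_0^{-1/2}$ gives $\hat T\to\infty$ in probability. □

### C.7 Proof of Theorem 2.6

Under an arbitrary $P\in\mathcal P$, define $d_b$ with $G=1$ only and with centering at $P$, and set $\tau=0$. The proofs of Lemma C.2(a), Lemma C.2(b) and (9) then use only the laws of $(X',Z)$ and $(Y',Z)$, so they remain valid. By (9), $\|\hat S-S\|\le C\sqrt n\,\bar\epsilon$.

We also have $\|\mathbb ES\|^2=n\rho(\omega)$ and $\mathbb E\|S-\mathbb ES\|^2\le C$. Consequently, for $Lh\le1$,
$$\mathbb E\Big(\sqrt{\hat T(\omega)/n}-\sqrt{\rho(\omega)}\Big)^2\le C(m^{-1}+\beta_2).$$

By Condition D, with probability $1-o(1)$ all $k_n$ sampled pairs satisfy $L^2\le2C_0x_n+h^{-1}$. For these pairs, $Lh\to0$ and $\beta_2\le C(h+x_nh^2)^2=o(\rho_n)$.

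The probability that no sampled pair has $\rho\ge\rho_n$ is $\{1-\pi_n(P)\}^{k_n}$. Otherwise, the first such pair has $\hat T\ge n\rho_n/4$, apart from an event of probability $o(1)$. By (19) and (20), $q=O_P(x_n)=o_P(n\rho_n)$, so this pair causes rejection. All the bounds are uniform over $\mathcal P$. □
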